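# Checks Without Bans: The Exact Price of Byzantine Workers in Distributed Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Methods with checks of computations tolerate Byzantine workers by catching and banning them. We ask what checks achieve when bans are useless, because the adversary corrupts a new fraction $\delta<1/2$ of the workers in every round. For quasi-strongly monotone variational inequalities with bounded noise, we show that the optimal number of rounds is asymptotically the attack-free one multiplied by an explicit constant $c(\delta)$. This constant is $1+4\sqrt\delta+O(\delta)$ for small $\delta$ and about $2.80/(1-2\delta)^2$ near $1/2$. The lower bound holds for all adaptive algorithms. The upper bound comes from an aggregation protocol that is exactly unbiased under every attack. When only the variance is bounded, we determine the constant within a factor $3/2$, and its expansion $1+4\sqrt\delta+O(\delta)$ is unchanged.

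## 1 Introduction

Adversarial training and other games in machine learning lead to large variational inequalities (VIs). When such a problem is distributed, some workers may be *Byzantine*, meaning that they return arbitrary vectors.

Tupitsa et al. [2023] study three defenses for VIs: robust aggregation, client momentum, and random checks of computations. Only the third is shown to reach any accuracy without large batches. For momentum, they identify the bias of robust aggregation as the obstacle.

Their checks have two ingredients. One worker repeats the computation of another, and after a mismatch both are banned. The analysis rests on the ban, since each attacker can lie only a bounded expected number of times before removal. This argument fails if faults move between machines, or if a banned participant can return under a new name.

*What are checks worth without bans?* We show that they can remove the bias completely, and we compute the smallest possible slowdown, including its constant.

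### 1.1 Setting

The goal is to find $x^*\in\mathbb R^d$ with $F(x^*)=0$, where $F(x)=\mathbb E_\xi\, g(x,\xi)$, given $x^0$ with $\|x^0-x^*\|\le R$. As in earlier work on checks, all $n$ workers have the same oracle. Honest workers given the same *task* $(x,\xi)$ return the same vector. The server refers to samples by seeds and learns about them only through the answers.

Fix $\delta\in(0,1/2)$. A round has three steps.

1. The adversary knows the problem and the entire past. It secretly chooses at most $\delta n$ workers to corrupt.
2. The server, using fresh randomness, gives each worker at most one task. Its sample may be new or previously used.
3. Honest workers return $g(x,\xi)$. The adversary sees all tasks and honest answers, and then chooses the other answers.

A fixed Byzantine set is a special case.

**Assumptions.** The parameters below and $\delta$ are known to the server.

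**Assumption 1.** For some $\ell\ge\mu>0$ and all $x$,
$$\langle F(x),x-x^*\rangle\ge\mu\|x-x^*\|^2\quad\text{(QSM)},\qquad \ell\langle F(x),x-x^*\rangle\ge\|F(x)\|^2\quad\text{(SC)}.$$

This includes $L$-Lipschitz operators satisfying (QSM), with $\ell=L^2/\mu$. We use one of two noise conditions, with $\sigma>0$.

**Assumption 2 (bounded noise).** For all $x$, $\|g(x,\xi)-F(x)\|\le\sigma$ almost surely.

**Assumption 3 (bounded variance).** For all $x$, $\mathbb E\|g(x,\xi)-F(x)\|^2\le\sigma^2$.

Assumption 2 is used by Alistarh et al. [2018] and Dorfman et al. [2024]. Tupitsa et al. [2023] use Assumption 3.

Consider the algorithms that guarantee $\mathbb E\|\hat x-x^*\|^2\le\varepsilon$ for every admissible problem and attack. Let $T^*(\varepsilon)$ be the infimum of their worst-case expected numbers of rounds.

**Unbiased aggregation.** Our methods use the following primitive.

**Definition 1.** A *$(b,C)$-unbiased aggregator* is a protocol with input $x$ and output $\hat g$. Under every attack, and conditionally on the past, it takes at most $b$ rounds in expectation and satisfies
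$$\mathbb E\hat g=F(x),\qquad \mathbb E\|\hat g-F(x)\|^2\le\frac{C\sigma^2}{nb}.$$

Without attackers, plain averaging has $C=1$.

**The constants.** For integers $j\ge0$, put
$$\nu=1-2\delta,\qquad \theta=\tfrac12\ln\tfrac{1-\delta}{\delta},\qquad m_j=\tanh(j\theta),\qquad v_j=m_j^2,\qquad t_j=\frac{jm_j}{\nu}.$$
Note that $m_1=\nu$. With $\Delta v_j=v_j-v_{j-1}$ and $\Delta t_j=t_j-t_{j-1}$, define
$$c(\delta)=\Big(\sum_{j\ge1}\sqrt{\Delta v_j\,\Delta t_j}\Big)^2,\qquad \bar c(\delta)=\min_{q=1,2,\dots}\frac q\nu\coth^2\frac{q\theta}2 .$$

### 1.2 Our Contributions

- **The exact complexity.** Under bounded noise, $T^*(\varepsilon)\sim c(\delta)\sigma^2/(n\mu^2\varepsilon)$ for every $\delta<1/2$. This holds when $\ln(1/\varepsilon)\ll n\le\varepsilon^{-a}$ for a fixed $a<1$.
- **Optimal unbiased aggregation.** We construct unbiased aggregators with $C$ arbitrarily close to $c(\delta)$. They ban nobody and keep no record of any worker. They can be used in any method whose analysis needs only the conditional mean and variance of the oracle.
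- **Bounded variance.** Here the optimal constant lies between $c(\delta)$ and $\bar c(\delta)\le\frac32c(\delta)$. Both are $1+4\sqrt\delta+O(\delta)$.

**Table 1.** Noise-dependent part of the number of rounds. Here $B$ is the number of Byzantine workers, $m$ is the number of checkers, and $\eta>0$ is arbitrary. The first row sums the stage lengths in Theorem 5 of Tupitsa et al. [2023].

| Method | Byzantine set | Rounds |
|---|---|---|
| R-SGDA-CC | fixed | $O\big(\frac{\sigma^2}{(n-2B-m)\mu^2\varepsilon}+\frac{nB\sigma}{m\mu\sqrt\varepsilon}\big)$ |
| SGDA with the replication of Chen et al. [2018] | changing | $O\big(\frac{(2B+1)\sigma^2}{n\mu^2\varepsilon}\big)$ |
| Theorems 1 and 3, bounded noise | changing | $(1+\eta)\,c(\delta)\frac{\sigma^2}{n\mu^2\varepsilon}$ |
| Theorems 2 and 3, bounded variance | changing | $(1+\eta)\,\bar c(\delta)\frac{\sigma^2}{n\mu^2\varepsilon}$ |
| Lower bound, Theorem 4 | changing | $(1-o(1))\,c(\delta)\frac{\sigma^2}{n\mu^2\varepsilon}$ |

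### 1.3 Related Work

**Checks and redundancy.** Byzantine-robust min-max learning was introduced by Adibi et al. [2022]. The checks of Tupitsa et al. [2023] come from Gorbunov et al. [2022]. Reactive redundancy [Gupta and Vaidya, 2019] and recent interactive gradient codes (arXiv:2612.48108) also work by eliminating attackers. DRACO [Chen et al., 2018] needs no elimination, but has redundancy $2B+1$. DETOX [Rajput et al., 2019] uses random groups of logarithmic size followed by robust aggregation, for sufficiently small $\delta$.

**Changing identities.** With independent samples, permutation-invariant methods have an error floor [Karimireddy et al., 2021]. Dorfman et al. [2024] use multilevel Monte Carlo over batch sizes. They nearly retain the rate for a fixed Byzantine set when identities change in $O(\sqrt T)$ of $T$ iterations. We allow a change in every round, but require repeatable computations. We know of no earlier sharp constant in this setting.

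**Borrowed tools.** Our counter is that of Boyer and Moore [1991]. Voting until one answer leads by a given margin is a sequential probability ratio test, used for distributed computation by Brun et al. [2011]. That adaptive repetition can avoid logarithmic overhead is familiar from Feige et al. [1994].

Correcting faulty labels with a rechecked subsample goes back at least to Tenenbein [1970]. Debiasing by random truncation, and the square-root rule for truncation probabilities, follow McLeish [2011] and Rhee and Glynn [2015]. Our feedback weights are in the spirit of Blackwell [1956]. The potential in our lower bound is inspired by Weber's [1992] proof of the Gittins index theorem.

## 2 Main Results

### 2.1 Chains of Checks

We use rounds in two ways. In a *vote*, all workers receive one task with a fresh sample, and the majority answer is exact. Otherwise, up to $n$ tasks are assigned to distinct workers uniformly at random. Each task is then answered correctly with conditional probability at least $1-\delta$.

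A *chain* draws a fresh sample and submits the same task in consecutive rounds of the second kind. It keeps a candidate $y$ and a counter $h$, initially zero. When an answer arrives:

- If $h=0$, the answer becomes the candidate and $h$ becomes $1$.
- Otherwise, $h$ increases by one if the answer equals the candidate, and decreases by one if it does not.

Let $(y_k,h_k)$ be the state after $k$ answers. From the answers so far, a *rule* computes a guess $a_k$ and a number $\pi_{k+1}\in(0,\pi_k]$. Here $\pi_1=1$, and $a_0=z$ is a given center. The server then tosses a fresh coin and continues with probability $\pi_{k+1}/\pi_k$. If the chain stops after $N$ answers, it returns
$$Z=a_0+\sum_{k=1}^N\frac{a_k-a_{k-1}}{\pi_k}.\tag{1}$$
A check therefore corrects the estimate, and its weight compensates for the checks that were not made.

### 2.2 Unbiased Aggregation

Put $p_j=\sqrt{\Delta v_j/\Delta t_j}$ and $\bar N=\sqrt{c(\delta)}/\nu$. The sequence $p_j$ is decreasing (Lemma A.1). Let $\tau_j$ be the first $k$ with $h_k=j$.

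**Rule I.** With $j=\max_{i\le k}h_i$, set $a_k=z+m_j(y_{\tau_j}-z)$ and $\pi_{k+1}=p_{j+1}/p_1$.

Under this rule, the adversary can lengthen a chain beyond its nominal mean $\bar N$ only by reducing its variance. To use this, we give chains more weight when recent chains were long.

**Algorithm 1** (input $x$, parameter $W\ge1$).

1. Let $z$ be the mean of $\lceil W^{3/4}\rceil$ votes. Let $\Pi$ be the projection onto the ball with center $z$ and radius $\rho=(1+W^{-1/8})\sigma$.
2. Run $n$ *lanes* in parallel. Each lane runs chains with Rule I one after another, applying $\Pi$ to every answer. Let its $i$-th chain have length $N_i$ and output $Z_i$. Set
$$w_1=1,\qquad w_{i+1}=w_i+W^{-1/2}\Big(\frac{N_i}{\bar N}-w_i\Big),\qquad \tilde w_i=\min\Big\{w_i,\;W-\sum_{l<i}w_l\Big\}.$$
The lane stops after the first chain $i$ with $w_1+\dots+w_i\ge W$.
3. Obtain one more vote $g'$ and return
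$$\hat g=\frac1{nW}\sum_{\text{lanes}}\sum_i\tilde w_iZ_i+(g'-\Pi g').$$

**Theorem 1.** *Let Assumption 2 hold and let $\eta>0$. For a suitable $W$, Algorithm 1 is a $(b,(1+\eta)c(\delta))$-unbiased aggregator with $b=O_{\delta,\eta}(\ln^2 2n)$.*

Under bounded variance, large answers may be honest, so we check them more often. Gupta and Vaidya [2019] suggested such selective checks. Let $q$ attain the minimum in $\bar c(\delta)$, and put $\beta=e^{-q\theta}$.

**Rule II.** Set $a_k=y_k$ and $\pi_{k+1}=\min\{\pi_k,\ \beta^{\lfloor h_k/q\rfloor}(1+\|y_k-z\|^2/\rho^2)\}$.

**Algorithm 2** (input $x$, integer $W\ge1$). Let $z$ be the mean of $\lceil\sqrt W\rceil$ votes, and let $\rho^2=(1+W^{-1/2})\sigma^2$. Run $nW$ chains with Rule II, starting a new one whenever fewer than $n$ are active. Return the mean of their outputs.

**Theorem 2.** *Let Assumption 3 hold and let $\eta>0$. For a suitable $W$, Algorithm 2 is a $(b,(1+\eta)\bar c(\delta))$-unbiased aggregator with $b=O_{\delta,\eta}(\ln 2n)$.*

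Neither theorem depends on the dimension or on any property of $F$. The proofs are in Appendix B.

### 2.3 SGDA with Unbiased Aggregation

We run stochastic gradient descent-ascent, $x^{k+1}=x^k-\gamma_k\hat g^k$, where $\hat g^k$ is the output of a $(b,C)$-unbiased aggregator at $x^k$. The stepsizes are given by
$$s^2=\frac{C\sigma^2}{nb},\qquad r_0=R^2,\qquad \gamma_k=\frac{\mu r_k}{\mu\ell r_k+s^2},\qquad r_{k+1}=(1-\mu\gamma_k)r_k .$$

**Theorem 3.** *Let Assumption 1 hold and let $0<\varepsilon\le R^2$. After $K=\lceil\frac\ell\mu\ln\frac{R^2}\varepsilon+\frac{s^2}{\mu^2\varepsilon}\rceil$ iterations, $\mathbb E\|x^K-x^*\|^2\le\varepsilon$. The expected number of rounds is at most*
$$\frac{C\sigma^2}{n\mu^2\varepsilon}+b\Big(1+\frac\ell\mu\ln\frac{R^2}\varepsilon\Big).$$

With our aggregators, the second term is polylogarithmic in $n$. In particular, there is no term proportional to $nB/m$.

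### 2.4 The Lower Bound

In this subsection $\delta,\mu,\ell,\sigma,R$ are fixed, $\varepsilon\to0$, and $n$ depends on $\varepsilon$.

**Theorem 4.** *Suppose that $n/\ln(1/\varepsilon)\to\infty$. Under Assumptions 1 and 2, already for $d=1$,*
$$T^*(\varepsilon)\ge(c(\delta)-o(1))\frac{\sigma^2}{n\mu^2\varepsilon}.$$

The hard instance has noise with two values (Appendix C). If answers were flipped independently at a known rate $\delta$, rescaling their mean would cost only a factor $\nu^{-2}=1+O(\delta)$. Our adversary also changes the flip probability slightly, depending on the earlier answers for the same sample. This hides a shift of the solution from every rechecking policy at once.

**Corollary 1.** *Suppose also that $n\le\varepsilon^{-a}$ for a fixed $a<1$. Under Assumptions 1 and 2,*
$$T^*(\varepsilon)=(c(\delta)+o(1))\frac{\sigma^2}{n\mu^2\varepsilon}.$$
*Under Assumptions 1 and 3, all limit points of $n\mu^2\varepsilon T^*(\varepsilon)/\sigma^2$ lie in $[c(\delta),\bar c(\delta)]$.*

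Indeed, the second term in Theorem 3 is then $o(1/(n\varepsilon))$ for each $\eta$, and Assumption 2 implies Assumption 3.

**Proposition 1.** *Let $\phi(v)=\sqrt v\operatorname{artanh}\sqrt v$ and $c_*=\big(\int_0^1\sqrt{\phi'(v)}\,dv\big)^2\approx2.80$.*

1. *As $\delta\to0$, both $c(\delta)$ and $\bar c(\delta)$ equal $1+4\sqrt\delta+O(\delta)$.*
2. *As $\delta\to1/2$, $(1-2\delta)^2c(\delta)\to c_*$.*
3. *For every $\delta$, $\bar c(\delta)\le\frac32c(\delta)$.*

The proof is in Appendix D.

## 3 Numerical Values

The following values are evaluated from the formulas in Section 1.1.

| $\delta$ | 0.01 | 0.1 | 0.2 | 0.3 |
|---|---|---|---|---|
| $c(\delta)$ | 1.45 | 3.32 | 6.85 | 16.6 |
| $\bar c(\delta)$ | 1.53 | 3.91 | 8.27 | 20.3 |

Thus a moving set of 1% Byzantine workers forces about 45% more work in the worst case, and asymptotically this much suffices under bounded noise.

## 4 Conclusion

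Checks of computations give unbiased estimates and linear speedup without any bans. Under bounded noise, the optimal slowdown is exactly $c(\delta)$.

Some limitations remain. We have not determined the exact constant under bounded variance alone. The lower bound needs $n\gg\ln(1/\varepsilon)$, and for a fixed small $n$ votes can be cheaper than chains. The protocols require shared data, reproducible computations, and known bounds on $\delta$ and $\sigma$.

## A Auxiliary Results

### A.1 Known Inequalities

**Hoeffding's inequality in Hilbert space** [Pinelis, 1994]. If $X_1,\dots,X_k$ are independent and centered with $\|X_i\|\le\sigma$, then
$$\mathbb P\Big(\Big\|\frac1k\sum_iX_i\Big\|>u\sigma\Big)\le2e^{-ku^2/2}.\tag{2}$$

**The van Trees inequality** [Gill and Levit, 1995]. Consider an observation that takes finitely many values, given auxiliary randomness independent of the parameter. Suppose its probabilities are positive and smooth in $\lambda\in[-\lambda_0,\lambda_0]$, with Fisher information at most $\mathcal I$. The squared-cosine prior gives, for every estimator,
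$$\sup_\lambda\mathbb E_\lambda(\hat\lambda-\lambda)^2\ge(\mathcal I+10/\lambda_0^2)^{-1}.\tag{3}$$

**Maxima.** Suppose at most $L$ nonnegative variables each satisfy $\mathbb P(X>k)\le A\chi^k$ for all integers $k\ge0$, where $\chi<1$. A union bound gives
$$\mathbb E\max X^p=O_{A,\chi,p}(\ln^p2L).\tag{4}$$

### A.2 Useful Lemmas

**Lemma A.1.** *The sequence $p_j$ decreases from $p_1=\nu$. Moreover,*
$$p_j^2\le\frac{2\nu m_j}j,\qquad p_{j+1}\le2e^{-j\theta},\qquad \sqrt{c(\delta)}=\sum_jp_j\Delta t_j=\sum_j\frac{\Delta v_j}{p_j}\ge\frac1\nu .$$

*Proof.* We have $t_j=\phi(v_j)/(\nu\theta)$, and $\phi(v)=\sum_{k\ge1}v^k/(2k-1)$ is strictly convex. Hence $\Delta t_j/\Delta v_j$ increases.

Next, $\nu\Delta t_j=j(m_j-m_{j-1})+m_{j-1}$. Since $\Delta v_j\le2m_j(m_j-m_{j-1})$, the first inequality follows. The same identity gives $\nu\Delta t_j\ge m_j\ge\nu$, so $p_{j+1}^2\le1-v_j\le4e^{-2j\theta}$.

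The series converges because $\Delta t_j\le j/\nu$. The last bound follows from $\sum_j\Delta v_j=1$ and $p_j\le\nu$. ∎

Fix a chain with true answer $g$, and condition on the history up to and including the draw of its sample. Let $Q$ be the law of the same process, with the same adversarial strategy, in which this chain's coins always say "continue". On any history, the product of the first $k-1$ continuation probabilities is $\pi_k$. Therefore
$$\mathbb E[\mathbf 1_{N\ge k}f]=\mathbb E_Q[\pi_kf]\tag{5}$$
for every $f\ge0$ determined before the $k$-th coin. In particular, $\mathbb P(N>k)=\mathbb E_Q\pi_{k+1}$ and $\mathbb EN=\mathbb E_Q\sum_k\pi_k$.

Define $S_k=h_k$ if $y_k=g$, and $S_k=-h_k$ otherwise. Put $\chi=2\sqrt{\delta(1-\delta)}<1$.

**Lemma A.2.** *Under $Q$, $S_k-\nu k$ is a submartingale, $e^{-2\theta S_k}$ is a supermartingale, and $\mathbb E_Qe^{-\theta S_k}\le\chi^k$.*

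*Proof.* Every answer changes $S$ by $\pm1$, and a correct answer always increases it. An upward step thus has conditional probability at least $1-\delta$. It remains to use
$$(1-\delta)e^{-2\theta}+\delta e^{2\theta}=1,\qquad (1-\delta)e^{-\theta}+\delta e^{\theta}=\chi .\qquad∎$$

Define
$$U=\mathbb E_Q\sum_{k\ge1}\Big(\frac1{\pi_{k+1}}-\frac1{\pi_k}\Big)\|a_k-g\|^2 .$$

**Lemma A.3.** *Consider a bounded number of almost surely finite chains, possibly running concurrently. Suppose their true answers $g_i$ are fresh samples with mean $\bar g$, and each weight $w_i$ is fixed before its sample is drawn. Then $\sum_iw_i(Z_i-\bar g)$ has mean zero and second moment*
$$\mathbb E\sum_iw_i^2\big(\|g_i-\bar g\|^2+U_i\big),$$
*provided this quantity is finite.*

*Proof.* Summation by parts in (1) gives
$$Z-g=\sum_{k\ge1}D_k,\qquad D_k=\Big(\frac{\mathbf 1_{N\ge k}}{\pi_k}-\frac{\mathbf 1_{N\ge k+1}}{\pi_{k+1}}\Big)(a_k-g),$$
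with $D_k=0$ for $k>N$. Given everything before the $k$-th coin, $D_k$ has mean zero and second moment
$$\frac{\mathbf 1_{N\ge k}}{\pi_k}\Big(\frac1{\pi_{k+1}}-\frac1{\pi_k}\Big)\|a_k-g\|^2 .$$
By (5), $\sum_k\mathbb E\|D_k\|^2=U$.

Now order all sample draws and coin tosses of the server in time. Each term $w_i(g_i-\bar g)$ or $w_iD_{i,k}$ belongs to a different draw or toss, and is centered given everything before it. These terms are orthogonal martingale differences, so their sum converges in $L^2$ with the stated moments. ∎

## B Proofs of the Upper Bounds

### B.1 Proof of Theorem 1

**Lemma B.1.** *Suppose $g$ and all answers lie in the ball with center $z$ and radius $\rho$. Put $\bar V=\nu\sqrt{c(\delta)}$, so that $\bar V\bar N=c(\delta)$. Under Rule I and any attack,*
$$\frac{1+U/\rho^2}{\bar V}+\frac{\mathbb EN}{\bar N}\le2,\qquad \mathbb P(N>k)\le\frac2\nu\chi^k .$$

*Proof.* Normalize $z=0$ and $\rho=1$. By Lemma A.2, $\mathbb E_Q\tau_j<\infty$. Let $\omega_j=\mathbb E_Q\operatorname{sign}S_{\tau_j}$. Optional stopping gives
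$$\nu\,\mathbb E_Q\tau_j\le j\omega_j,\qquad \cosh(2j\theta)-\omega_j\sinh(2j\theta)\le1 .$$
The second inequality says that $\omega_j\ge m_j$.

The distance $\|m_jy_{\tau_j}-g\|$ is at most $1-m_j$ if the candidate is correct, and at most $1+m_j$ otherwise. Hence
$$E_j:=\mathbb E_Q\big[\|m_jy_{\tau_j}-g\|^2+p_jp_{j+1}\tau_j\big]\le1+m_j^2+\omega_j\Big(\frac{jp_jp_{j+1}}\nu-2m_j\Big).$$
The last bracket is nonpositive by Lemma A.1. We may therefore replace $\omega_j$ by $m_j$, which gives
$$E_j\le1-v_j+p_jp_{j+1}t_j.\tag{6}$$

The sequence $\pi$ changes only at the times $\tau_j$. Thus
$$\frac U\nu=\sum_{j\ge1}\Big(\frac1{p_{j+1}}-\frac1{p_j}\Big)\mathbb E_Q\|m_jy_{\tau_j}-g\|^2,\qquad \nu\,\mathbb EN=\sum_{j\ge1}(p_j-p_{j+1})\mathbb E_Q\tau_j .$$
By (6) and rearrangement of nonnegative series,
$$\begin{aligned}
\frac{1+U}\nu+\nu\,\mathbb EN&=\frac1{p_1}+\sum_j\Big(\frac1{p_{j+1}}-\frac1{p_j}\Big)E_j\\
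&\le\frac1{p_1}+\sum_j\Big(\frac1{p_{j+1}}-\frac1{p_j}\Big)(1-v_j)+\sum_j(p_j-p_{j+1})t_j\\
&=\sum_j\frac{\Delta v_j}{p_j}+\sum_jp_j\Delta t_j=2\sqrt{c(\delta)} .
\end{aligned}$$
Dividing by $\sqrt{c(\delta)}$ proves the first claim.

Since $\max_{i\le k}h_i\ge S_k$, Lemma A.1 gives $\pi_{k+1}\le(2/\nu)e^{-\theta S_k}$. The tail bound follows from (5) and Lemma A.2. ∎

*Proof of Theorem 1.* Condition on $z$ and consider one lane. Write $\alpha=W^{-1/2}$ and $u_i=N_i/\bar N$, and let $u^*=\max\{1,\max_iu_i\}$. Sums below run over the chains of this lane.

Each $w_i$ is a convex combination of $1$ and earlier $u_l$. Since $\bar N\ge1$, we have $1/\bar N\le w_i\le u^*$. The lane therefore has at most $\lceil\bar NW\rceil$ chains, and
$$\sum_i\tilde w_i=W,\qquad \sum_iw_i\le W+u^*.$$

*Rounds.* Summing $u_i=w_i+(w_{i+1}-w_i)/\alpha$ gives $\sum_iN_i\le\bar N(W+2\sqrt W u^*)$. Apply (4) to the chains of all lanes and add the votes. The expected number of rounds is at most
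$$b=\bar NW+O_\delta\big(W^{3/4}+\sqrt W\ln(2nW)\big).\tag{7}$$

*Variance of a lane.* The weight $w_i$ is fixed before chain $i$ starts, and $0\le\tilde w_i\le w_i$. Lemma B.1 thus gives
$$\mathbb E\sum_i\tilde w_i^2(\rho^2+U_i)\le\rho^2\bar V\,\mathbb E\sum_iw_i^2(2-u_i).\tag{8}$$
Since $w^2(2-w)\le w$ for $w\ge0$,
$$w_i^2(2-u_i)\le w_i-\frac{w_i^2(w_{i+1}-w_i)}\alpha .$$
Taylor's formula and $|w_{i+1}-w_i|\le\alpha u^*$ give
$$w_i^2(w_{i+1}-w_i)\ge\frac{w_{i+1}^3-w_i^3}3-\alpha^2(u^*)^3 .$$
The cubes telescope, so
$$\sum_iw_i^2(2-u_i)\le W+u^*+\frac1{3\alpha}+\lceil\bar NW\rceil\alpha(u^*)^3 .$$
By (4), the right side has expectation $W+O_\delta(\sqrt W\ln^32W)$.

*The output.* Apply Lemma A.3 to all lanes, with $\bar g=\mathbb E_\xi\Pi g(x,\xi)$. The first term of $\hat g$ has mean $\bar g$, and the second has mean $F(x)-\bar g$. Hence $\mathbb E[\hat g\mid z]=F(x)$. The two terms are uncorrelated given $z$, because $g'$ is fresh.

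The second term has norm at most $\sigma$, and it vanishes unless $\|z-F(x)\|>W^{-1/8}\sigma$. Each projected sample has variance at most $\rho^2$. Lemma A.3, (8) and (2) therefore give
$$\mathbb E\|\hat g-F(x)\|^2\le\frac{\rho^2\bar V}{nW}\Big(1+O_\delta\Big(\frac{\ln^32W}{\sqrt W}\Big)\Big)+2\sigma^2e^{-\sqrt W/2}.\tag{9}$$

Take $W=A\ln^22n$. As $A\to\infty$, the product of (7), the right side of (9), and $n/\sigma^2$ tends to $\bar N\bar V=c(\delta)$, uniformly in $n$. A sufficiently large $A=A(\delta,\eta)$ proves the theorem. ∎

### B.2 Proof of Theorem 2

**Lemma B.2.** *Put $\Gamma=1+\|g-z\|^2/\rho^2$. Under Rule II and any attack,*
$$U\le\frac{\rho^2\Gamma\beta}{1-\beta},\qquad \mathbb EN\le\frac q\nu\Big(1+\frac{\Gamma\beta}{1-\beta}\Big),\qquad \mathbb P(N>k)\le\frac\Gamma\beta\chi^k .$$

*Proof.* Normalize $z=0$ and $\rho=1$, and work under $Q$.

*Length.* Let $T_j$ be the first time that $S=jq$, with $T_0=0$. Lemma A.2 gives $\mathbb E_Q(T_{j+1}-T_j)\le q/\nu$. For $j\ge1$ and $k\ge T_j$, we have $\pi_{k+1}\le\Gamma\beta^j$. Summing over $j$ bounds $\mathbb EN$.

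Also $\pi_{k+1}\le(\Gamma/\beta)e^{-\theta S_k}$. This follows from the rule when $S_k>0$, and from $\pi_{k+1}\le1$ otherwise. Lemma A.2 gives the tail bound.

*Variance.* A term of $U$ vanishes unless $S_k<0$. During one negative excursion of $S$, the candidate $y$ is constant. Suppose the excursion has depth in $[jq,(j+1)q)$. The total increase of $1/\pi$ during it is zero if $j=0$, and at most $\beta^{-j}/(1+\|y\|^2)$ otherwise. Since
$$\|y-g\|^2\le(1+\|y\|^2)(1+\|g\|^2),$$
an excursion with $j\ge1$ contributes at most $\Gamma\beta^{-j}$.

Let $X_j$ count the excursions that reach $-jq$. From any visit to zero, Lemma A.2 bounds the probability of ever reaching $-jq$ by $\beta^{2j}$. Hence $\mathbb E_QX_j\le\beta^{2j}/(1-\beta^{2j})\le\beta^{2j}/(1-\beta^2)$. It follows that
$$\frac U\Gamma\le\frac{\mathbb E_QX_1}\beta+\sum_{j\ge2}(\beta^{-j}-\beta^{1-j})\mathbb E_QX_j\le\frac{\beta+\beta^2}{1-\beta^2}=\frac\beta{1-\beta}.\qquad∎$$

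*Proof of Theorem 2.* Averaging over $z$ and the fresh sample gives $\mathbb E\Gamma\le2$. Also $1+2\beta/(1-\beta)=\coth(q\theta/2)$. By Lemmas A.3 and B.2, the output is unbiased and has variance at most $\rho^2\coth(q\theta/2)/(nW)$.

All $n$ workers are busy until the last chain starts. The chains therefore take at most $\frac1n\sum_iN_i+\max_iN_i$ rounds. By (4), the expected total, including votes, is at most
$$b=W\frac q\nu\coth\frac{q\theta}2+O_\delta\big(\sqrt W+\ln(2nW)\big).$$
Take $W=\lceil A\ln2n\rceil$ with $A=A(\delta,\eta)$ sufficiently large. ∎

### B.3 Proof of Theorem 3

We have $\gamma_k<1/\ell$. Unbiasedness, (SC) and (QSM) give
$$\mathbb E\|x^{k+1}-x^*\|^2\le\big(1-\mu\gamma_k(2-\ell\gamma_k)\big)\mathbb E\|x^k-x^*\|^2+\gamma_k^2s^2 .$$
The coefficient in parentheses is nonnegative, since $\mu\le\ell$. Substituting $r_k$ for the expectation on the right gives exactly $r_{k+1}$. By induction, $\mathbb E\|x^k-x^*\|^2\le r_k$.

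The function $\psi(r)=\frac\ell\mu\ln\frac{R^2}r+\frac{s^2}{\mu^2r}$ is convex and decreasing. Hence
$$\psi(r_{k+1})-\psi(r_k)\ge|\psi'(r_k)|\,\mu\gamma_kr_k=1 .$$
Thus $\psi(r_K)\ge K\ge\psi(\varepsilon)$, so $r_K\le\varepsilon$. The expected number of rounds is at most $bK$. ∎

## C Proof of the Lower Bound

Fix $\delta'\in(0,\delta)$ and an integer $J\ge1$, and put $\delta''=(\delta+\delta')/2$. In this appendix, $\nu,\theta,v_j,t_j,p_j$ are evaluated at $\delta'$. Let
$$A_J=\sum_{j\le J}\frac{\Delta v_j}{p_j}=\sum_{j\le J}\sqrt{\Delta v_j\Delta t_j}.$$

### C.1 The Hard Family

Under $P_0$, let $\xi$ be a uniform sign. Given $\xi$, let $Y_1,Y_2,\dots$ be independent, each equal to $-\xi$ with probability $\delta'$ and to $\xi$ otherwise. Put
$$H_k=Y_1+\dots+Y_k,\qquad j_k=\max_{0\le i\le k}|H_i|.$$
By Bayes' formula, $G_k:=\mathbb E_0[\xi\mid Y_{\le k}]=\tanh(\theta H_k)$. Define the martingale
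$$M_k=\sum_{i=0}^{k-1}\frac{\mathbf 1_{j_i<J}}{p_{j_i+1}}(G_{i+1}-G_i).$$

Let $\tau_j$ now denote the first time that $|H|=j$, which is almost surely finite. The sum telescopes between these times. Thus $|M_k|\le M^*:=\sum_{j\le J}2/p_j$, and
$$M_\infty=\sum_{j\le J}\frac{G_{\tau_j}-G_{\tau_{j-1}}}{p_j}.$$
Since $\mathbb E_0[\xi G_{\tau_j}]=\mathbb E_0G_{\tau_j}^2=v_j$, we obtain $\mathbb E_0[\xi M_\infty]=A_J$.

For $|\lambda|\le\lambda_0\le1/(2M^*)$, define the probability law $dP_\lambda=(1+\lambda M_\infty)\,dP_0$. Then $\mathbb E_\lambda\xi=\lambda A_J$. For sufficiently small $\lambda_0$,
$$P_\lambda(Y_k=-\xi\mid\xi,Y_{<k})\le\delta'\,\frac{1+\lambda_0M^*}{1-\lambda_0M^*}\le\delta''.\tag{10}$$

In problem $\lambda$, samples follow the $P_\lambda$-law of $\xi$, and
$$g(x,\xi)=\mu x-\sigma'\xi,\qquad \sigma'=\frac\sigma{1+\lambda_0A_J},\qquad x^*=\frac{\sigma'A_J}\mu\lambda,\qquad x^0=0 .$$
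Assumptions 1 and 2 hold, and $|x^*|\le R$ for small $\lambda_0$.

### C.2 The Attack

In the *ideal experiment*, each seed carries an independent copy of $(\xi,Y_1,Y_2,\dots)\sim P_\lambda$. The $k$-th task using that seed is answered by $\mu x-\sigma'Y_k$, whatever the query point $x$. Tasks are ordered by round and then by worker.

The adversary simulates this as follows. In each round it marks workers independently with probability $\delta''$. It then processes the tasks in order. A marked worker reports the wrong sign with probability equal to the left side of (10) divided by $\delta''$. The marks are independent of one another and of the server's assignment, so the answers have exactly the ideal law.

To respect its budget, the real adversary corrupts nobody when more than $\delta n$ workers are marked. By Hoeffding's inequality, this has probability at most $e^{-2n(\delta-\delta'')^2}$ in each round. The two experiments agree until it first happens.

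Take an algorithm with accuracy $\varepsilon$ and worst-case expected number of rounds $T$. We may assume $nT\le c(\delta)\sigma^2/(\mu^2\varepsilon)$, since otherwise there is nothing to prove. Stop it after $T_0=\lceil\varepsilon^{-3}\rceil$ rounds, output zero if it has not finished, and clip its output to $[-R,R]$.

Let $\mathcal N\le nT_0$ be the number of tasks it submits. In the ideal experiment, Markov's inequality and the coupling give, uniformly in $\lambda$,
$$\begin{aligned}
\mathbb E_\lambda(\hat x-x^*)^2&\le\varepsilon+R^2T/T_0+4R^2T_0e^{-2n(\delta-\delta'')^2}=(1+o(1))\varepsilon,\\
\mathbb E_\lambda\mathcal N&\le nT+nT_0^2e^{-2n(\delta-\delta'')^2}=nT+o(1).
\end{aligned}\tag{11}$$
Here we used $n/\ln(1/\varepsilon)\to\infty$.

### C.3 Information per Task

**Lemma C.1.** *For any adaptive algorithm with a bounded number $\mathcal N$ of tasks, the Fisher information in the ideal experiment satisfies*
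$$\mathcal I(\lambda)\le(1+K_0\lambda_0)\,\mathbb E_\lambda\mathcal N,$$
*where $K_0$ depends only on $\delta'$ and $J$.*

*Proof.* Consider a seed that has received $k$ answers, and write $j=j_k$. Define its potential by
$$\Phi_k=\frac{v_{|H_k|}-v_j}{p_{j+1}^2}-(t_{|H_k|}-t_j)\quad\text{if }j<J,\qquad \Phi_k=0\quad\text{if }j\ge J.$$
The potential is bounded and starts at zero. It is never positive: for $j<J$, monotonicity of $p_i$ gives
$$\Phi_k=\sum_{i=|H_k|+1}^{j}\Delta t_i\Big(1-\frac{p_i^2}{p_{j+1}^2}\Big)\le0 .$$

Suppose $j<J$. The defining expression vanishes at $|H|=j+1$, by the definition of $p_{j+1}$. This agrees with the new potential at a record, so we may keep $j$ fixed when computing one step.

Since $G_k$ is a martingale and $v_{|H_k|}=G_k^2$, the first term of $\Phi$ has conditional drift $\mathbb E_0[(M_{k+1}-M_k)^2\mid Y_{\le k}]$. Moreover, $t_{|H_k|}=\mathbb E_0[\xi H_k\mid Y_{\le k}]/\nu$ has conditional drift one. Therefore
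$$\mathbb E_0[(M_{k+1}-M_k)^2\mid Y_{\le k}]\le1+\mathbb E_0[\Phi_{k+1}-\Phi_k\mid Y_{\le k}].\tag{12}$$
This also holds for $j\ge J$, when both increments vanish.

Under $P_\lambda$, the conditional law of the next answer has density $(1+\lambda M_{k+1})/(1+\lambda M_k)=1+O(\lambda_0)$ with respect to its $P_0$-law. Its score is
$$\frac{M_{k+1}-M_k}{(1+\lambda M_{k+1})(1+\lambda M_k)}.$$
Both $M$ and $\Phi$ are bounded. By (12), the conditional Fisher information of this answer is thus at most
$$1+K_0\lambda_0+\mathbb E_\lambda[\Phi_{k+1}-\Phi_k\mid Y_{\le k}].$$

Seeds are independent, and the rule choosing the next task does not depend on $\lambda$. The total information is therefore the expected sum of these conditional informations. The potential increments telescope for each seed, and every final potential is nonpositive. ∎

*Proof of Theorem 4.* Apply (3) to $\hat\lambda=\mu\hat x/(\sigma'A_J)$. By (11) and Lemma C.1,
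$$(1+o(1))\varepsilon\ge\frac{(\sigma'A_J/\mu)^2}{(1+K_0\lambda_0)(nT+o(1))+10/\lambda_0^2}.$$
Consequently,
$$\liminf_{\varepsilon\to0}\frac{n\mu^2\varepsilon\,T^*(\varepsilon)}{\sigma^2}\ge\min\Big\{c(\delta),\ \frac{A_J^2}{(1+K_0\lambda_0)(1+\lambda_0A_J)^2}\Big\}.$$
Let $\lambda_0\to0$, then $\delta'\to\delta$, and finally $J\to\infty$. The finite sum $A_J$ is continuous in $\delta'$, so the right side tends to $c(\delta)$. ∎

## D Proof of Proposition 1

**Part 1.** As $\delta\to0$, we have $e^{-\theta}=\sqrt\delta\,(1+O(\delta))$. The first term of the series for $\sqrt{c(\delta)}$ is $1-2\delta$. The second is $2\sqrt\delta\,(1+O(\delta))$, because $\Delta v_2=4\delta+O(\delta^2)$ and $\Delta t_2=1+O(\delta)$. The remaining terms sum to $O(\delta)$, because $\Delta v_j\le4e^{-2(j-1)\theta}$ and $\Delta t_j\le j/\nu$. Squaring gives the expansion of $c$.

In $\bar c$, every $q\ge2$ gives at least $2$. The choice $q=1$ gives
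$$\frac1\nu\Big(\frac{1+e^{-\theta}}{1-e^{-\theta}}\Big)^2=1+4\sqrt\delta+O(\delta).$$

**Part 2.** Recall that $t_j=\phi(v_j)/(\nu\theta)$. The Cauchy–Schwarz inequality and convexity give
$$\int_0^1\sqrt{\phi'(v)}\,dv\le\sqrt{\nu\theta\,c(\delta)}\le\sum_j\Delta v_j\sqrt{\phi'(v_j)}.\tag{13}$$
The power series of $\phi$ shows that
$$\frac12\Big(1+\frac1{1-v}\Big)\le\phi'(v)\le\frac1{1-v}.\tag{14}$$
For $v\in[v_{j-1},v_j]$, we have $1-v_j\ge e^{-2\theta}(1-v)$, so $\sqrt{\phi'(v_j)}\le e^\theta/\sqrt{1-v}$. By dominated convergence, the right side of (13) tends to the left side as $\theta\to0$. Since $\theta/\nu\to1$, the claim follows.

**Part 3.** Integrating the square root of the lower bound in (14), and using (13), gives
$$\nu\theta\,c(\delta)\ge\big(1+\operatorname{arsinh}(1)/\sqrt2\big)^2>2.63 .$$

If $\theta\le3$, choose $q$ with $q\theta\in[3/2,3]$. The logarithmic derivative of $u\coth^2(u/2)$ is $1/u-2/\sinh u$, which changes sign once, from negative to positive. The maximum over $[3/2,3]$ is therefore at an endpoint, and both endpoint values are below $3.72$. Hence $\bar c/c\le3.72/2.63<3/2$.

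If $\theta>3$, the choice $q=1$ gives $\bar c\le1.23/\nu$, while $c\ge1/\nu^2$ by Lemma A.1. ∎
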